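# The square-root law of free recall in a sparsely coded working memory model

Claude

*Autonomous unpublished manuscript*

**Abstract.** People who hold $L$ items in memory recall about $\sqrt{3\pi L/2}$ of them. This law was obtained from a postulated search rule. This paper derives both the rule and the law from the differential equations of an autonomous modular network with softmax hypercolumns, adaptation and symmetric Hebbian weights. We assume very sparse patterns, strong coupling, and slow adaptation that exceeds the recurrent excitation. A network size polynomial in $L$ suffices. We prove that a cued network follows an explicit recursion for as long as that recursion has a clear winner: the next pattern maximizes its overlap with the current one minus a fatigue term. For independent random patterns with large mean overlap, in a network of size $e^{o(\sqrt L)}$, the number of recalled patterns divided by $\sqrt L$ converges in distribution to a Rayleigh law with mean $\sqrt{3\pi/2}$. The limit contains no parameter of the network.

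## I. Introduction

Working memory holds more than it readily gives back. In a free recall experiment a subject studies a list and then reports its items in any order. The number reported grows sublinearly with the length of the list [3]. A model of free recall should therefore explain which item comes next and how many are recovered.

Romani et al. [4] proposed a deterministic search rule. Items are sparse random patterns, and $X_{\mu\nu}$ is the number of units shared by patterns $\mu$ and $\nu$. Recall moves to the most similar item other than the one just left:

$$p_{n+1}=\operatorname*{arg\,max}_{\mu\notin\{p_n,\,p_{n-1}\}}X_{p_n\mu}.\tag{1}$$

Naim et al. [5] calculated that, in the sparse limit, this walk visits about $\sqrt{3\pi L/2}$ of $L$ items. Their experiments agreed with this prediction. Terçariol and Martinez [6] had earlier obtained the distributions of the range and period of the same walk by an approximate calculation.

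Rule (1) is a postulate about what a neural network does. Recanatesi et al. [7] simulated overlap-driven transitions in a network with noise and imposed oscillating inhibition. In Potts networks, adaptation produces spontaneous transitions, called latching [8], and simulations show sublinear recall [9]. Analytical work on transitions includes a dynamical mean-field theory for two selected patterns [10], heteroclinic chains through designed patterns [11], and networks in which the transition graph is prescribed [12].

We study the modular model of Lansner et al. [2] in the form given by Villani, Jafarian, Lansner and Johansson [1]. For two minicolumns per hypercolumn, they proved a synchronization condition and a Hopf bifurcation to the alternating recall of two patterns. Later work treats equilibria, bifurcations and cluster synchronization with more minicolumns [13], [14]. These results do not determine the order or the number of recalled items when many overlapping patterns are stored.

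In this paper we determine both, assuming very sparse coding, strong coupling, and slow, strong adaptation. Proposition 1 reduces the network to a discrete recursion, valid for unlimited time if each step has a clear winner. Theorem 1 treats random patterns with large mean overlap. With probability tending to one, short lists are recalled completely and long lists are recalled exactly according to (1). The square-root law follows as a limit in distribution.

To our knowledge, this is the first proof of that law from the equations of a neural network. The rule and the form of its limit law are due to [4]–[6]. The new point is that the autonomous network obeys them. The result is asymptotic, and the network sizes required by our estimates are far larger than biological ones.

Section II gives the model and the assumptions. Section III contains the results and their proofs. Section IV gives two examples, and Section V concludes.

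## II. Problem formulation

The network has $N$ hypercolumns on a complete graph. Each has $m$ minicolumns, which we call units. As in [1], the activation, adaptation and output of unit $(i,j)$ obey

$$\dot s_{ij}=\sum_{k\ne i}\sum_{l=1}^m\omega_{kl,ij}\,o_{kl}-a_{ij}-s_{ij},\qquad \tau\dot a_{ij}=g_a o_{ij}-a_{ij},\qquad o_{ij}=\frac{e^{s_{ij}}}{\sum_l e^{s_{il}}},\tag{2}$$

where $\tau>1$. The stored patterns are $\xi^1,\dots,\xi^L\in\{1,\dots,m\}^N$. Unit $(i,j)$ *codes* $\mu$ if $\xi_i^\mu=j$, and it is *idle* if it codes no pattern. The weights follow Hebb's rule,

$$\omega_{kl,ij}=\omega\Big(\#\{\mu:\xi_k^\mu=l,\ \xi_i^\mu=j\}-\tfrac12\Big).\tag{3}$$

For two disjoint patterns and $m=2$, these are the weights $\pm\omega/2$ of [1]. Define

$$X_{\mu\nu}=\#\{i:\xi_i^\mu=\xi_i^\nu\},\qquad \kappa=(N-1)\omega,\qquad \gamma=\frac{g_a}{\kappa},\qquad \varepsilon=\frac{L^2}{m}.$$

**Assumption 1.** The ratio $\gamma>1$ is fixed, $L\ge2$, and $m\le N$. For a sufficiently large constant $C_0=C_0(\gamma)$,

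$$\tau\ge C_0\log N,\qquad \omega\ge C_0\,\tau\log N,\qquad C_0\,\tau N\varepsilon^{3/2}\le1 .$$

The three inequalities express slow adaptation, strong coupling and sparse coding.

Recall starts from a cue for pattern 1. For some $c\in[50\log\kappa,\kappa]$ and all $i,j$,

$$\Big|s_{ij}(0)+\frac\kappa2-c\,\mathbf 1\{\xi_i^1=j\}\Big|\le1,\qquad 0\le a_{ij}(0)\le1.\tag{4}$$

The hypercolumns need not start in the same state, and there is no later input.

Pattern $\mu$ is *recalled* at time $t$ if

$$Q_\mu(t):=\frac1N\sum_i o_{i\xi_i^\mu}(t)>\frac23 .$$

Let $R$ be the number of patterns that are ever recalled, and $P$ the number recalled at arbitrarily late times. Our goal is to determine the order of recall and the numbers $R$ and $P$.

## III. Analysis

We first bound the activity of a unit that receives little input. We then reduce the network to a recursion, analyze rule (1), and combine the two results.

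Call a hypercolumn *plain* if it assigns different units to all $L$ patterns, and *mixed* otherwise. Sections III-A and III-B are deterministic. They use Assumption 1 and the following property, which we later verify for random patterns.

**Assumption 2.** At most $\varepsilon N$ hypercolumns are mixed, and in each of them exactly one pair of patterns shares a unit.

### A. Dynamics of one minicolumn

Put $x=s/\kappa+1/2$ and $y=a/\kappa$. For a unit $u=(i,j)$, equations (2)–(3) become

$$\dot x_u=I_u-y_u-x_u,\qquad \tau\dot y_u=\gamma o_u-y_u,\tag{5}$$

where

$$I_{ij}=\sum_{\mu:\,\xi_i^\mu=j}M_i^\mu,\qquad M_i^\mu=\frac1{N-1}\sum_{k\ne i}o_{k\xi_k^\mu}.$$

At all times $0\le I_u\le2$, $0\le y_u\le\gamma$ and $-\gamma\le x_u\le2$. Set

$$\lambda=\Big(1-\frac1\gamma\Big)\Big(1-\frac1\tau\Big),\qquad T=\tau\log\frac1\lambda,$$

$$\delta=8\gamma\varepsilon,\qquad \eta=\sqrt\delta,\qquad \ell=3\log N,\qquad b=\frac{20\log\kappa}{\kappa},\qquad \zeta=\kappa^{-9}.$$

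In Sections III-A and III-B, the constants in $O(\cdot)$ depend only on $\gamma$. Assumption 1 gives $\varepsilon N\ge4$, $\tau^2\le N$, $\kappa\ge C_0N$, and

$$\tau\eta\le\varepsilon N\tau\eta=O\Big(\frac1{C_0}\Big),\qquad \tau b=O\Big(\frac1{C_0N}\Big),\qquad \frac{\gamma\ell}{\tau}\le\frac1{10},\qquad T\ge4\ell.\tag{6}$$

Taking $C_0$ large also makes $N$ and $\tau$ large.

We use two facts repeatedly. First, the units that lie at least $b/2$ below some unit of their hypercolumn have total output at most $m\kappa^{-10}\le\zeta$.

Second, each hypercolumn satisfies $\sum_j y_{ij}\le\gamma$ and has at least $m/2$ idle units. By (4) and (5), the mean of $x$ over those units stays at least $-2\gamma/m\ge-\delta/2$. Hence some idle unit always has $x\ge-\delta/2$, and

$$x_u\le-\delta\quad\Longrightarrow\quad o_u\le\zeta.\tag{7}$$

Call a unit *undriven* when $I_u\le\delta$. A unit that has been undriven for a time $\ell$ satisfies $x_u\le2\delta$. The next lemma holds however the other units of the hypercolumn behave. It lets us control the mixed hypercolumns without solving their dynamics.

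**Lemma 1.** *Let $u$ be undriven on $[\alpha,\beta]$, with $x_u(\alpha)\le2\delta$. Then $x_u\le2\delta$ on $[\alpha,\beta]$, and*

$$y_u(\beta)\le2\eta+y_u(\alpha)e^{-(\beta-\alpha)/\tau},\qquad \int_\alpha^\beta e^{-(\beta-t)}o_u(t)\,dt\le3\tau\eta .$$

*Proof.* The first claim follows from $\dot x_u\le\delta-x_u$.

Let $J$ be a maximal interval on which $y_u>\eta$, with left endpoint $t_J$. On $J$, the inequality $x_u\ge-\delta$ implies $\dot x_u\le2\delta-\eta\le-\eta/2$. So $x_u\le-\delta$ on all of $J$ except an initial part of length at most $6\delta/\eta=6\eta$. By (7), for $t\in J$,

$$y_u(t)\le y_u(t_J)e^{-(t-t_J)/\tau}+6\gamma\eta/\tau+\gamma\zeta\le y_u(t_J)e^{-(t-t_J)/\tau}+\eta .$$

Either $t_J=\alpha$ or $y_u(t_J)=\eta$. This proves the bound on $y_u(\beta)$.

Let $\alpha'$ be the first time at which $y_u\le\eta$, or $\beta$ if there is none. The interval $[\alpha,\alpha']$ contributes at most $6\eta+\zeta$ to the integral. After $\alpha'$ we have $y_u\le2\eta$, so integration by parts gives

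$$\gamma\int_{\alpha'}^\beta e^{-(\beta-t)}o_u\,dt=\tau\Big[e^{-(\beta-t)}y_u\Big]_{\alpha'}^\beta-(\tau-1)\int_{\alpha'}^\beta e^{-(\beta-t)}y_u\,dt\le2\tau\eta .$$

The two contributions sum to at most $3\tau\eta$. ∎

### B. Order of recall and synchronization

For a sequence of patterns $p_0=1,p_1,\dots$ and $\mu\ne p_n$, define the *fatigue* and the *score*

$$F_n(\mu)=\frac{\tau+\gamma-1}{\tau-1}\sum_{r=1}^n\lambda^r\,\mathbf 1\{p_{n-r}=\mu\},\qquad S_n(\mu)=X_{p_n\mu}-(N-1)F_n(\mu).$$

The sequence, finite or infinite, is *admissible* if at every step $p_{n+1}\ne p_n$ and

$$S_n(p_{n+1})\ge\tfrac12,\qquad S_n(p_{n+1})\ge S_n(\mu)+\tfrac12\quad\text{for all }\mu\notin\{p_n,p_{n+1}\}.\tag{8}$$

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $(p_n)$ be admissible. For every initial state (4) there are times $0=t_0<t_0'<t_1<t_1'<\cdots$ with the following properties.*

1. *$t_n'-t_n=T+O(\tau\varepsilon)$ and $t_{n+1}-t_n'\le1/N$.*
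2. *On $[t_n,t_n']$ we have $Q_{p_n}\ge1-2\varepsilon$, and $Q_\mu\le2\varepsilon$ for $\mu\ne p_n$. On $[t_n',t_{n+1}]$ we have $Q_\mu\le2\varepsilon$ for $\mu\notin\{p_n,p_{n+1}\}$.*
3. *Throughout these intervals, units coding the same pattern in two plain hypercolumns differ by at most $4e^{-t/(2\tau)}$ in both $s$ and $a$.*

*Proof.* In each plain hypercolumn, number the units so that unit $\mu$ codes pattern $\mu$. Fix one plain hypercolumn as the *reference*, and write $x_\mu,y_\mu,o_\mu,M^\mu$ for its variables. In Steps 1–5 we work on the maximal initial time interval on which

$$|x_{ij}-x_j|\le3/\kappa\quad\text{for all plain } i\text{ and all } j.\tag{9}$$

Step 6 shows that (9) cannot fail.

Call $[t_n,t_n']$ a *plateau* and $[t_n',t_{n+1}]$ a *switch*. We construct them inductively so that claim 1 holds and, in the reference hypercolumn:

- on the plateau, $p_n$ leads every other unit by at least $b$;
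- on the switch, every unit other than $p_n,p_{n+1}$ lies at least $b$ below $p_{n+1}$;
- at $t_n$, the lead of $p_n$ is at least $2b$, $y_{p_n}\le\delta$, and every other unit has $x\le\delta$.

The third property holds at $t_0=0$ by (4).

By (9), a gap of $b$ in the reference gives a gap of at least $b/2$ in every plain hypercolumn. Thus a pattern that leads by $b$ has $M_i^\mu\ge1-2\varepsilon$ for all $i$, and a pattern that trails by $b$ has $M_i^\mu\le2\varepsilon$. The same bounds hold for $Q_\mu$, which gives claim 2. Moreover, any unit of the network that codes only trailing patterns is undriven.

Suppose the construction has reached $t_n$. Write $p=p_n$, $q=p_{n+1}$ and $\sigma=t-t_n$.

*Step 1: the plateau.* Let $t'=t_n'$ be the first time at which the lead of $p$ falls to $b$. Until then $o_p\ge1-\zeta$ and $1-\delta\le M^p\le1$. The largest other activation stays in $[-\delta/2,\delta]$ and grows at rate at most $2\delta$.

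For $\sigma\le\ell$ we have $y_p\le1/8$, so $\dot x_p\ge1/2$ whenever $x_p\le1/4$. The lead is therefore increasing, or is at least $1/4-\delta$. Hence $t'>t_*:=t_n+\ell$.

Solving (5) on the plateau gives, for $\sigma\ge\ell$,

$$y_p=\gamma(1-e^{-\sigma/\tau})+O(\delta),\qquad x_p=\psi(\sigma)+O(\delta),\qquad \psi(\sigma):=(\gamma-1)\big(e^{(T-\sigma)/\tau}-1\big).$$

Since $\psi\to1-\gamma<0$, the plateau ends, and at its end $x_p=O(\delta)$. Consequently

$$t'-t_n=T+O(\tau\delta),\qquad y_p(t')=\gamma(1-\lambda)+O(\delta)=1+\frac{\gamma-1}{\tau}+O(\delta).\tag{10}$$

If $p_n$ is the last term of the sequence, the construction stops here. Otherwise, write

$$\langle f\rangle=\int_{t_*}^{t'}e^{-(t'-t)}f(t)\,dt .$$

By (5),

$$x_\mu(t')=\langle M^\mu\rangle-\langle y_\mu\rangle+O(N^{-3}).\tag{11}$$

*Step 2: fatigue.* Let $\mu\ne p$. Its output was at least $1-\zeta$ on its own earlier plateaus. It was at most $\zeta$ outside these plateaus and their adjacent switches. So, on the present plateau,

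$$y_\mu(t)=\gamma(1-\lambda)\sum_{r:\,p_{n-r}=\mu}(1+O(\delta))\,e^{-(t-t'_{n-r})/\tau}+O(1/\kappa).$$

By claim 1, $e^{-(t'-t'_{n-r})/\tau}=\lambda^re^{O(r\delta)}$. For $r\le\tau$ this equals $\lambda^r(1+O(\tau\delta))$. The terms with $r>\tau$ sum to $O(\lambda^{\tau/2})=O(N^{-3})$. Also,

$$\langle e^{(t'-t)/\tau}\rangle=\frac{\tau}{\tau-1}+O(N^{-3}),\qquad \gamma(1-\lambda)=\frac{\tau+\gamma-1}{\tau}.$$

It follows that

$$\langle y_\mu\rangle=(1+O(\tau\delta))F_n(\mu)+O\Big(\frac1{C_0N}\Big),\tag{12}$$

and an expression of the same form bounds $y_\mu(t')$ from above.

Admissibility gives $F_n(q)\le X_{pq}/(N-1)\le2\varepsilon$. In particular, $y_q(t')\le3\varepsilon$.

*Step 3: units shared by $p$ and $q$.* Let $u$ code both patterns. We first show that $y_u(t_n)=O(\eta)$.

Let $r\ge1$ be the least index with $p_{n-r}\in\{p,q\}$. If there is none, then either $n=0$ or $u$ is undriven on $[0,t'_{n-1}]$, and we use (4) and Lemma 1.

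If there is one, then $F_n(q)\le2\varepsilon$ and $F_{n-1}(p)\le2\varepsilon$ imply $\lambda^r\le2\varepsilon$. In particular $r\ge4$. The unit is undriven on $[t_{n-r+1},t'_{n-1}]$, an interval of length at least $\ell+rT/2$. Lemma 1 gives

$$y_u(t'_{n-1})\le2\eta+\gamma\lambda^{r/2}=O(\eta).$$

In both cases the last switch adds only $O(1/N)$.

On the present plateau, $o_u\le1$ and $I_u\ge1-\delta$. Hence, for $\ell\le\sigma\le t'-t_n$,

$$x_u\ge\psi(\sigma)-O(\eta)\ge(\gamma-1)(T-\sigma)/\tau-O(\eta).$$

So $x_u\ge3\delta$ from $t_*$ until a time $O(\tau\eta)$ before $t'$. The other units of its hypercolumn are undriven and have $x\le2\delta$ after $t_*$. Therefore

$$\langle o_u\rangle\ge1-O(\tau\eta).\tag{13}$$

*Step 4: selection of $q$.* For $\mu\ne p$, the sum $(N-1)\langle M^\mu\rangle$ has three parts.

- Plain hypercolumns contribute at most $N\zeta$.
- The units shared with $p$ contribute at most $X_{p\mu}$. For $\mu=q$ they contribute at least $X_{pq}-O(\varepsilon N\tau\eta)$, by (13).
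- The remaining units lie in mixed hypercolumns and are undriven. By Lemma 1 they contribute at most $3\varepsilon N\tau\eta$.

If $(N-1)F_n(\mu)\le2\varepsilon N$, then (6) and (12) give

$$(N-1)\langle y_\mu\rangle=(N-1)F_n(\mu)+O(1/C_0).$$

This case includes $\mu=q$. Otherwise, $(N-1)\langle y_\mu\rangle\ge X_{p\mu}-O(1/C_0)$. For large $C_0$, equation (11) now yields

$$(N-1)x_\mu(t')\le\max\{S_n(\mu),0\}+\tfrac1{10},\qquad (N-1)x_q(t')\ge S_n(q)-\tfrac1{10}.$$

Idle units have $x\le1/\kappa$. By (8), every unit other than $p,q$ lies at least $3/(10N)$ below $q$. Thus $x_p(t')=x_q(t')+b$. The upper bound also gives $x_q(t')\le2\varepsilon$.

*Step 5: the switch.* Put $w=6b\tau/(\gamma-1)=O(1/(C_0N))$. On $[t',t'+w]$, all $x$ and $y$ change by $O(w)$. The other units therefore remain at least $1/(5N)\ge2b$ below $q$.

Let $z=x_q-x_p$. By (10), $M^p\le1$ and the smallness of $\tau\delta$,

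$$\dot z=M^q+(y_p-M^p)-y_q-z\ge M^q+\frac{\gamma-1}{2\tau}.\tag{14}$$

So $z$ rises from $-b$ to $2b$ within time $w\le1/N$. Let $t_{n+1}$ be the time at which it reaches $2b$. Then $y_q\le\delta$, and all activations in the reference are at most $\delta$. This restores the inductive hypothesis with the same constants, so errors do not accumulate.

*Step 6: synchronization.* As in [1], we use error variables. Let $D,E,\Delta$ be the differences in $x,y,o$ between a plain hypercolumn and the reference. Let $|\cdot|$ be the maximum norm.

The $j$th row of the softmax Jacobian has absolute sum $2\kappa o_j(1-o_j)$. By (9), the outputs along the segment between the two states are within a factor $e^6$ of the reference outputs. Thus

$$|\Delta|\le h|D|,\qquad h:=2e^{12}\kappa\max_j o_j(1-o_j).$$

The inputs of the two hypercolumns differ by at most $|\Delta|/(N-1)$. In the sense of upper right derivatives,

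$$\frac{d}{dt}|D|\le-|D|+|E|+\frac{h|D|}{N-1},\qquad \tau\frac{d}{dt}|E|\le-|E|+\gamma h|D| .$$

Since $2\le\tau\le N-1$, the function $V=\max\{|D|/2,|E|\}$ satisfies

$$\tau\dot V\le(2\gamma h-1)V .$$

On plateaus, $h=O(\kappa\zeta)$. On a switch, put $\vartheta=o_q/(o_p+o_q)$. Then

$$h=O\big(\kappa\vartheta(1-\vartheta)+\kappa\zeta\big),\qquad \dot\vartheta=\kappa\vartheta(1-\vartheta)\dot z .$$

By (9), $M^q\ge e^{-6}\vartheta/4$. So (14) gives

$$\int_{\text{switch}}h\,dt=O\Big(1+\int_0^1\frac{d\vartheta}{\vartheta+1/\tau}\Big)=O(\log\tau).$$

Every switch is preceded by a plateau of length of order $\tau$. For large $\tau$ we therefore have $2\gamma\int_0^t h\le t/2$. Since $V(0)\le1/\kappa$,

$$V(t)\le\kappa^{-1}e^{-t/(2\tau)}.$$

This is strictly stronger than (9), which therefore never fails. It also proves claim 3. ∎

### C. Analysis of the search rule

Let $Z$ and $U$ be independent, with $\Pr(Z>z)=e^{-z^2/6}$ for $z\ge0$ and $U$ uniform on $[0,1]$. Then $\mathbb EZ=\sqrt{3\pi/2}$. "With high probability" means with probability tending to one.

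The limit below, and its explanation by forward and backward returns, are those of [5], [6]. We give a proof because those calculations are approximate and because we must also exclude early repetitions.

**Proposition 2.** *Let $W_{\mu\nu}=W_{\nu\mu}$, $\mu<\nu$, be independent with a common continuous law. Generate $p_0=1,p_1,\dots$ by (1) with $W$ in place of $X$, excluding only $p_0$ at the first step. Let $R'$ count the visited indices and $P'$ those visited infinitely often. As $L\to\infty$,*

$$(R'/\sqrt L,\ P'/R')\Rightarrow(Z,U).$$

*Moreover, if $d=o(\sqrt L)$, then with high probability $p_n\ne p_{n'}$ whenever $0<|n-n'|\le d$.*

*Proof.* Only the order of the weights matters. So give the edges of the complete graph independent exponential lengths of mean $L$, and let the walk take the shortest permitted edge. We may assume $d\ge L^{1/3}$.

The walk *closes* when it repeats a directed edge, after which it is periodic. Fix $A>0$. We follow the walk until it closes or has visited $H=\lceil A\sqrt L\rceil$ vertices. Constants may depend on $A$.

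*Step 1: conditional laws.* Let $\theta(v)$ be the greatest length of an edge by which the walk has left $v$, or $0$ if there is none. Given the path and the traversed lengths, the only constraint on an untraversed edge $vv'$ is that its length exceeds $\max\{\theta(v),\theta(v')\}$. The excesses are therefore independent exponentials of mean $L$.

List the vertices in order of first visit as $v_1,v_2,\dots$. Let $Y_k$ be the length of the first exit from $v_k$. After closure, extend $(Y_k)$ by independent unit exponentials. A *return* is a step along an untraversed edge to a visited vertex. We need three facts.

(a) At any step, a return to a specified vertex has conditional probability at most $2/L$. Indeed, its edge competes with at least $L-H$ stochastically shorter edges to unvisited vertices.

(b) The conditional hazard rate of $Y_k$ lies in $[1-k/L,1]$. So its law is within $k/L$ of a unit exponential in total variation. For a visited vertex $v$ other than the preceding one, the first exit from $v_k$ goes to $v$ with conditional probability

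$$\frac1L\int_{\theta(v)}^\infty\Pr(Y_k>y\mid\text{past})\,dy=\frac{e^{-\theta(v)}+O(k/L)}{L}.$$

(c) Let $f$ be bounded, with mean $\bar f$ under two independent unit exponentials. Apply (b) and Azuma's inequality to even and odd indices separately. With high probability, every interval $J\subset\{2,\dots,H\}$ satisfies

$$\sum_{k\in J}f(Y_{k-1},Y_k)=|J|\bar f+O\big(\sqrt{|J|}\log L\big).$$

We use (c) for $f_1(y,y')=e^{-y'}\mathbf 1\{y'<y\}$ and $f_2(y,y')=\mathbf 1\{y\ge y'+1\}$. Here $\bar f_1=1/3$ and $\bar f_2>0$.

*Step 2: regular returns.* Call a return $p_{n+1}=p_{n'}$ *regular* if:

- $p_n$ is being visited for the first time;
- $d<n'<n-d$;
- each of $p_{n'-d},\dots,p_{n'+d}$ has been visited exactly once up to time $n$.

Write $p_{n'}=v_j$. The backward edge at $v_j$ has length $Y_{j-1}$ and the forward edge has length $Y_j$. All other edges at $v_j$ are longer than $Y_j$. If $Y_j<Y_{j-1}$, the walk therefore goes forward and closes.

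Otherwise it retraces its path backwards. At $v_{j-i}$, with $1\le i<d$, it either continues backwards or leaves by an untraversed edge. If $Y_{j-i-1}\ge Y_{j-i}+1$, it leaves with conditional probability at least $1-e^{-1/2}$.

*Step 3: exceptional events.* Choose $K\to\infty$ with $dK=o(\sqrt L)$. Declare a *failure* when any of the following first occurs:

- (c) is violated among the indices reached so far;
- there are more than $K$ returns;
- a return is irregular;
- $d$ edges are retraced in succession.

Before failure there are at most $H+K(d+1)\le2H$ steps. By (a), the expected number of returns is $O(H^2/L)=O(1)$. So the second event has probability $O(1/K)$.

Before failure, only $O(dK)$ visited vertices are irregular targets, and only $O(dK)$ steps start from a revisited vertex. By (a), the third event has probability $O(dKH/L)=o(1)$.

By (c) for $f_2$, every block of $d$ indices offers a number of exit opportunities proportional to $d$. The fourth event thus has probability at most $Ke^{-c'd}$ for some $c'>0$. Altogether, failure has probability $o(1)$.

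*Step 4: the limit.* Suppose the walk reaches $v_k$ without failure, and fix $u\in[0,1]$. By (b), (c) and Step 2, its conditional probability of a regular closing return to some $v_j$ with $j\le uk$ is

$$\frac1L\sum_{2\le j\le uk}f_1(Y_{j-1},Y_j)+O\Big(\frac{dK}{L}\Big)=\frac{uk}{3L}+o(L^{-1/2}),$$

uniformly in $k\le H$. Let $\pi_k$ be the probability of reaching $v_k$ without failure. Then

$$\pi_{k+1}=\pi_k\Big(1-\frac{k}{3L}+o(L^{-1/2})\Big)-e_k,\qquad \sum_k|e_k|=o(1).$$

Hence $\pi_k=e^{-k^2/(6L)}+o(1)$. Summing the closing probabilities gives, for $z<A$,

$$\Pr\big(R'\le z\sqrt L,\ j\le uR'\big)\to u\,(1-e^{-z^2/6}),$$

where $v_j$ is the target of the closing return. The final loop consists of $v_j,\dots,v_{R'}$ and $O(dK)$ retraced vertices. So $P'=R'-j+o(\sqrt L)$. Since $A$ is arbitrary, the limit follows.

*Step 5: no early repetition.* Suppose there is no failure. Before the closing return, repeated visits are more than $d$ steps apart, by regularity. Let the closing return be $p_{n+1}=p_{n'}$. Then $p_{n+1+i}=p_{n'+i}$ for all $i\ge0$, and the period exceeds $d$.

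For $0\le i\le d$, the only visit to $p_{n'+i}$ up to time $n$ was at time $n'+i$. Thus no repetition within $d$ steps straddles time $n$. Periodicity covers all later times. ∎

### D. The number of recalled patterns

We now combine the two propositions.

**Theorem 1.** *Consider a sequence of networks (2)–(3) that satisfy Assumption 1 with the same $\gamma>1$. Let the $\xi_i^\mu$ be independent and uniform. Suppose the mean overlap $\rho=N/m$ satisfies $\rho/L^4\to\infty$.*

1. ***Short lists.** With high probability, every initial state (4) gives*

$$R\ge r_0:=\min\Big\{L,\ \Big\lfloor\frac{\log(1/(2\varepsilon))}{\log(1/\lambda)}\Big\rfloor\Big\}.$$

   *In particular, the whole list is recalled if $\lambda^L\ge2\varepsilon$.*

2. ***Long lists.** Suppose also that $\log N=o(\sqrt L)$. With high probability, from every initial state (4) and for all time, the network recalls patterns in the order (1), with the timing, accuracy and synchronization of Proposition 1. Furthermore,*

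$$\Big(\frac R{\sqrt L},\ \frac PR\Big)\Rightarrow(Z,U).$$

   *In particular, $\Pr(R>z\sqrt L)\to e^{-z^2/6}$ for $z\ge0$, and this limit law has mean $\sqrt{3\pi/2}$.*

*Proof.* In one hypercolumn, consider the vector of indicators $\mathbf 1\{\xi_i^\mu=\xi_i^\nu\}$, $\mu<\nu$. It equals a given unit vector with probability $(1+O(\varepsilon))/m$. Its entries are pairwise independent, so their sum exceeds one with probability at most $\varepsilon^2$.

A vector of independent Poisson variables of mean $1/m$ satisfies the same two estimates. The two laws are therefore within $O(\varepsilon^2)$ in total variation. Assumption 1 gives $N\varepsilon^2\le\sqrt\varepsilon\le N^{-1/3}\to0$.

Thus, with high probability, no hypercolumn has two coincidences and, under a suitable coupling, the $X_{\mu\nu}$ equal independent Poisson variables of mean $\rho$. The sum of these variables has mean at most $\varepsilon N/2$, and $\varepsilon N\to\infty$. So Assumption 2 holds with high probability.

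Write the Poisson variables as nondecreasing functions of independent uniform variables $W_{\mu\nu}$. Each atom of the Poisson law has mass at most $\rho^{-1/2}$. Hence weights differing by more than $\rho^{-1/2}$ give different overlaps. A specified spacing of at most $L$ uniform points is at most $\rho^{-1/2}$ with probability at most $L\rho^{-1/2}$.

*Short lists.* Build $p_0,\dots,p_{r_0-1}$ by always moving to the unvisited pattern of largest weight. Each step examines new weights. With probability $1-O(L^2\rho^{-1/2})$, the largest overlap among the unvisited patterns is unique and positive at every step.

An unvisited pattern has score equal to its overlap. A visited one has score at most $\varepsilon N-(N-1)\lambda^{r_0}\le0$. The sequence is therefore admissible, and Proposition 1 applies.

*Long lists.* With probability $1-O(L^2\rho^{-1/2})$, the three largest overlaps in every row are distinct. Rule (1) then gives the same walk for $X$ as for $W$. At every step the chosen overlap is positive and exceeds every other permitted overlap by at least one.

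Take $d=\lceil2\log N/\log(1/\lambda)\rceil=o(\sqrt L)$. By Proposition 2, with high probability no pattern recurs within $d$ steps. Then $F_n(p_{n+1})=O(N^{-2})$ for all $n$, so

$$S_n(p_{n+1})\ge X_{p_np_{n+1}}-\tfrac12 .$$

Every other permitted pattern has score at most $X_{p_np_{n+1}}-1$. The excluded pattern $p_{n-1}$ has score at most $\varepsilon N-(N-1)\lambda<0$.

The infinite walk is thus admissible. Proposition 1 gives $R=R'$ and $P=P'$, and Proposition 2 gives the limit. ∎

The condition $\log N=o(\sqrt L)$ cannot be dropped. Since $\varepsilon\le N^{-2/3}$, part 1 keeps $R/\sqrt L$ bounded away from zero whenever $\log N/\sqrt L$ is. This excludes the Rayleigh limit.

## IV. Examples

**Example 1 (polynomial size).** Take $m=L^{17}$, $N=L^{22}$, $\tau=C_0\log N$, $\omega=\tau^2$, and any fixed $\gamma>1$. Then $N\varepsilon^{3/2}=L^{-1/2}$ and $\rho=L^5$, so part 2 of Theorem 1 applies. Each pattern is held for a time close to $\tau\log\frac{\gamma}{\gamma-1}$. The adaptation parameters set the pace of recall, but they do not affect its limiting statistics.

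**Example 2 (an organized list).** Take $N=m=L^7$, with $\tau$ and $\omega$ given by the same formulas and $L$ large. Let patterns $\mu$ and $\mu+1$ (mod $L$) share one unit, except that patterns 1 and 2 share two. Place these units in different hypercolumns and allow no other overlaps.

Assumptions 1 and 2 hold. Along the sequence $1,2,\dots,L,1,2,\dots$, the preceding pattern has negative score and the next has fatigue $O(\lambda^{L-1})$. The double overlap decides the first step. The sequence is admissible, so the network recalls all $L$ patterns in order, indefinitely. The square-root limit thus depends on the overlaps being unstructured.

## V. Conclusions

This paper has determined the order and extent of free recall in a modular Hebbian network with very sparse coding, strong coupling, and slow, strong adaptation. Adaptation ends each recall and suppresses the preceding item, while the shared units select the next one. For long random lists with large mean overlap, this yields the search rule of [4] and the square-root law of [5].

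The exponents in our sufficient conditions have not been optimized, and moderate sparsity and fixed $\tau$ are not covered. We prove convergence in distribution, and do not prove convergence of $\mathbb ER/\sqrt L$. For long lists the sequence of recalled patterns is eventually periodic, but we do not claim that the full state converges to a periodic orbit.
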